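# The Optimal Training Budget in Gradual Adaptation under Brownian Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition in gradual adaptation is random, how is the optimal training time distributed? We answer this question for overparameterized linear regression tasks whose zero-loss subspaces rotate by Brownian motion. With $N$ tasks, expected learning progress is maximized by fitting every task exactly. On almost every individual transition, however, the optimal per-task time is of order $1/N$. The optimal total budget $\tau_\star$ is finite but has a very heavy tail. Up to logarithmic factors, $\mathbb P(\tau_\star>T)$ is of order $T^{-3/16}$, and exact fitting is optimal with probability of order $N^{-3/16}$. The exponent does not depend on the noise level, the number of rotating planes, their correlations, or an added smooth trend. It arises because the learning curve is close to a Gaussian power series, and a late optimum forces that series to keep one sign. For general Brownian-driven linear regression tasks, we also prove that the $1/N$ law holds almost surely for every continuously differentiable evaluation loss that responds to the noise and can be lowered by training. In particular, arbitrarily weak noise removes the known counterexample to the law.

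## 1 Introduction

In gradual adaptation, a learner visits $N$ tasks along a transition and trains for time $s_N$ on each. Xu and Harish (2026) determined the optimal scale of $s_N$ for smooth paths of linear regression tasks with a common solution. Progress toward that solution is largest when $s_N=\Theta(N^{-1})$, so exact fitting is suboptimal for all large $N$. For other evaluation losses they gave a counterexample, and showed that the law still holds for at least one of two paired task orders.

These results concern one prescribed path. An environment that drifts by accumulating small random changes produces a different path, and a different optimal budget, in every run. To judge what one run says about another, we need the distribution of that budget. We ask: **On a random transition, how large can the optimal total training time be, and how often is it best to fit every task exactly?**

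We keep the training protocol and progress measure of Xu and Harish, and let Brownian motion drive the tasks. Our main model is their rotating-line example with a Brownian angle, in any number of planes.

Theorem 1 identifies the learning curve. To leading order, the advantage of training for time $s$ over exact fitting is a power series in $e^{-s}$ with independent Gaussian coefficients.

Theorem 2 gives the tail of the optimal budget and the probability that exact fitting wins:
$$
\mathbb P(\tau_\star>T)=T^{-3/16}(\log T)^{O(1)},
\qquad
\mathbb P(s_N^\star=\infty)=N^{-3/16}(\log N)^{O(1)}.
$$
Thus even $\mathbb E\,\tau_\star^{1/5}$ is infinite. The number $3/16$ is the persistence exponent of random polynomials (Dembo et al., 2002; Poplavskyi and Schehr, 2018; FitzGerald et al., 2022).

The fluctuations behind this result vanish on averaging, and expected progress increases with training time. On a single path, they make the $1/N$ law more widely valid than it is for smooth transitions. Theorem 3 shows that they almost surely produce a finite budget that beats exact fitting, for general Hessians and general evaluation losses.

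**Contributions.**

- For Brownian rotations, we prove upper and lower bounds on the tail of the optimal budget that match up to logarithmic factors, both at finite $N$ and in the dense-task limit.
- We show that exact fitting uniquely maximizes expected progress for every $N$, although it maximizes realized progress with probability only $N^{-3/16+o(1)}$.
- For Brownian-driven linear regression in any dimension, we prove an almost-sure $1/N$ law for general evaluation losses, without pairing task orders.

Appendix A contains the proofs, and Appendix B discusses related work.

## 2 Problem Setup

### 2.1 A random family of regression tasks

Let $B$ be a standard Brownian motion in $\mathbb R^r$. Task $t\in[0,1]$ has loss $\frac12v^\top H(t)v$, where $v$ is the error relative to a common solution and
$$H(t)=\mathsf H(t,B_t).$$
The map $\mathsf H$ is smooth with bounded derivatives. Its values are positive-semidefinite $d\times d$ matrices of constant rank, with positive eigenvalues in $[\mu,L]$, where $\mu>0$. Let $P(t)$ be the orthogonal projector onto $\ker H(t)$, and put $Q(t)=I-P(t)$. The spectral gap makes $P(t)$ a smooth function of $(t,B_t)$ with bounded derivatives. The initial error is a unit vector $v_0\in\ker H(0)$.

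The **rotation model** is the following special case in dimension $d=2m$. Fix nonzero vectors $S_1,\dots,S_m\in\mathbb R^r$ and positive weights $\beta_i$ that sum to one. Put $\theta^i_t=\langle S_i,B_t\rangle$, $\sigma_i=\|S_i\|$ and $\mathbf u(\theta)=(\cos\theta,\sin\theta)^\top$, and set
$$
H(t)=\bigoplus_{i=1}^m\bigl(I_2-\mathbf u(\theta_t^i)\mathbf u(\theta_t^i)^\top\bigr),
\qquad
v_0=\bigoplus_{i=1}^m\sqrt{\beta_i}\,\mathbf u(0).
$$
In plane $i$, the zero-loss line has angle $\theta^i_t$. The angles may be arbitrarily correlated.

### 2.2 Sequential training and learning progress

Let $t_j=j/N$. Gradient flow for time $s\in[0,\infty]$ on each task gives
$$
v_j=e^{-sH(t_j)}v_{j-1},\qquad v_N=\Phi_{N,s}v_0,\qquad \mathcal P_{N,s}=1-\|v_N\|^2 .
$$
The case $s=\infty$ is exact fitting, with $e^{-\infty H(t)}=P(t)$. The progress $\mathcal P_{N,s}$ is the decrease in squared distance to the common solution set.

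For a total budget $\tau$, let $x_\tau$ solve $\dot x_\tau=-\tau H(t)x_\tau$ with $x_\tau(0)=v_0$, and put $\mathcal P_\tau=1-\|x_\tau(1)\|^2$. Discrete training solves the same equation with $H$ frozen on grid intervals. Both flows are contractions, so variation of constants gives
$$
\|\Phi_{N,\tau/N}v_0-x_\tau(1)\|\le\tau\sup_{|t-t'|\le1/N}\|H(t)-H(t')\|. \tag{1}
$$

We write $s_N^\star$ for a maximizer of $\mathcal P_{N,s}$ and $\tau_\star$ for a maximizer of $\mathcal P_\tau$. Both depend on the realized path. Our statements hold for every measurable rule for breaking ties.

## 3 Training-Time Scaling under Brownian Rotation

This section concerns the rotation model. Put
$$
\rho=e^{-s},\qquad n=N(1-\rho),\qquad \ell=\log N,\qquad
\mathcal P_\infty=1-\sum_i\beta_ie^{-\sigma_i^2}.
$$
The quantity $n$ is an effective budget, since $\frac12\min(Ns,N)\le n\le Ns$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. Positive constants $c,C$ depend only on the model and may change between lines.

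### 3.1 The learning curve as a random power series

**Theorem 1 (Gaussian approximation).** *There is a constant $\varsigma>0$ with the following property. For each $N$, an extension of the probability space carries a centered Gaussian process $Y$ with covariance $\operatorname{sech}(u-u')$ such that, w.o.p. and uniformly over $n\ge\ell^{12}$,*
$$
\mathcal P_{N,s}-\mathcal P_{N,\infty}
=\varsigma\rho\sqrt{\frac{2}{n(1+\rho)}}\;Y(\operatorname{artanh}\rho)+O\!\left(\frac{\rho\,\ell^4}{n}\right) \tag{2}
$$
*and*
$$
|\mathcal P_{N,s}-\mathcal P_\infty|\le C\ell/\sqrt n . \tag{3}
$$

**Proof sketch.** Consider one plane, with angle increments $\Delta_j$. After $l$ tasks, a fraction $\rho^l$ of the lag created by $\Delta_j$ remains, and it interacts with $\Delta_{j+l}$. The advantage over exact fitting is therefore approximately proportional to
$$\sum_{l\ge1}\rho^l\sum_j\Delta_j\Delta_{j+l}.$$
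The coefficients are the sample autocovariances of the increments. On a smooth path they are positive at short lags, so finite training wins. On a Brownian path they are centered and dependent. A discrete Fourier transform rewrites the series as a weighted sum of independent squares, which can be coupled with Gaussian variables. The result is a series $\sum_l\gamma_l\rho^l$ with independent standard normal coefficients, and $Y$ is its normalization. The proof is in Appendices A.1 and A.2.

### 3.2 Optimal per-task training time

**Theorem 2 (Tail of the optimal budget).** *The following statements hold in the rotation model.*

*(i) For all large $N$ and all $2\le T\le N$,*
$$(\log N)^{-C}\le T^{3/16}\,\mathbb P(Ns_N^\star>T)\le(\log N)^C .$$

*(ii) For all large $N$,*
$$(\log N)^{-C}\le N^{3/16}\,\mathbb P(s_N^\star=\infty)\le(\log N)^C .$$

*(iii) Almost surely, $\mathcal P_\tau\to\mathcal P_\infty$ as $\tau\to\infty$, and every maximizer over $[0,\infty]$ lies in $(0,\infty)$. For all large $T$,*
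$$(\log T)^{-C}\le T^{3/16}\,\mathbb P(\tau_\star>T)\le(\log T)^C .$$
*Hence $\mathbb E\,\tau_\star^p$ is finite for $0<p<3/16$ and infinite for $p>3/16$.*

*(iv) Replace $B_t$ by $B_t+f(t)$, where $f$ is deterministic and $C^1$, with $f(0)=0$. Then $\mathbb P(s_N^\star=\infty)=N^{-3/16+o(1)}$ and $\mathbb P(\tau_\star>T)=T^{-3/16+o(1)}$.*

**Proof idea.** By (2), the curve oscillates around the exact-fitting value with amplitude $n^{-1/2}$. An early positive excursion beats all much later ones. An optimum beyond $T$ therefore requires $Y$ to stay almost nonpositive over a range of length about $\frac12\log T$. Staying negative over length $U$ has probability of order $e^{-3U/8}$, which gives the upper bound.

The lower bound must also exclude small budgets. There the dynamics are nonlinear and (2) does not apply. We build a symmetric convex set of increments on which all small budgets perform poorly. The event controlling larger budgets is not convex, but it becomes convex once the high Fourier modes are fixed. The Gaussian correlation inequality then lets us impose both requirements at only a polylogarithmic extra cost. Appendices A.3–A.5 give the proof.

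## 4 Scope of the Training-Time Scaling Law

### 4.1 Expected progress favors exact fitting

**Proposition 1.** *In the rotation model, $\mathbb E\,\mathcal P_{N,s}$ is strictly increasing in $s\in[0,\infty]$ for every $N$.*

*Proof.* It suffices to treat one plane. Let $p_j$ and $q_j$ be the components of $v_j$ along and across the zero-loss line. Put $h=\mathbb E\sin^2\Delta_j\in(0,1)$. The increment $\Delta_j$ is symmetric and independent of the past, so
$$
\mathbb Ep_j^2=(1-h)\mathbb Ep_{j-1}^2+h\,\mathbb Eq_{j-1}^2,\qquad
\mathbb Eq_j^2=\rho^2\bigl(h\,\mathbb Ep_{j-1}^2+(1-h)\mathbb Eq_{j-1}^2\bigr).
$$
Thus $\mathbb E\|v_N\|^2$ is a polynomial in $\rho$ with nonnegative coefficients. It equals $(1-h)^N$ at $\rho=0$ and $1$ at $\rho=1$, so it is strictly increasing in $\rho$. ∎

The average progress over $m$ independent planar transitions is itself a rotation model, with orthogonal $S_i$ and $\beta_i=1/m$. For every fixed $m$, the optimal budget for this average is finite almost surely and has tail exponent $3/16$. The optimal budget for the expectation is infinite.

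### 4.2 An almost-sure guarantee for general evaluation losses

We return to the general model of Section 2.1. By Itô's formula,
$$dP=A_0\,dt+\sum_{a=1}^rA_a\,dB^a,$$
where the $A_a(t)$ are bounded symmetric matrices. Let $X$ solve the Itô equation $dX=dP\,X$ with $X_0=v_0$. Appendix A.6 shows that $X_1$ is the dense-task limit of exact fitting.

Let $R:\mathbb R^d\to\mathbb R$ be a $C^1$ evaluation loss, which may depend measurably on the whole path. Put $F(\tau)=R(x_\tau(1))$ and $g=\nabla R(X_1)$.

**Theorem 3 (Almost-sure $1/N$ law).** *Consider the event on which both conditions below hold.*

1. ***Excitation.*** *The gradient $g$ is not orthogonal to all the vectors $A_a(1)X_1$ and $A_a(1)A_{a'}(1)X_1$, where $1\le a,a'\le r$.*
2. ***Strict improvement.*** *$F(\tau)<F(0)$ for some $\tau>0$.*

*Almost surely on this event:*

*(i) The minimizers of $s\mapsto R(\Phi_{N,s}v_0)$ are $\Theta(N^{-1})$, with path-dependent constants.*

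*(ii) $F$ has a minimizer $\tau_R\in(0,\infty)$, and $R(\Phi_{N,\tau_R/N}v_0)-\min_sR(\Phi_{N,s}v_0)\to0$.*

**Proof idea.** Strict improvement excludes vanishing budgets. To exclude diverging budgets, we show that $\sqrt\tau\,(F(\tau)-R(X_1))$ converges to a centered Gaussian mixture, and that this remains true after conditioning on any event. Excitation makes the variance positive. So there is no event of positive probability on which this difference is nonnegative for all $\tau$. See Appendices A.6 and A.7.

**Corollary 1.** *The conclusions of Theorem 3 hold with probability one in two cases:*

*(a) the rotation model with $R(v)=\|v\|^2$;*

*(b) a single zero-loss line with angle $\bar\theta(t)+\sigma B_t$, where $\bar\theta$ is smooth and $\sigma>0$, evaluated by the average population loss $R(v)=\frac12v^\top\bar Hv$, where $\bar H=\int_0^1H(t)\,dt$.*

Part (b) covers the path in Section 4.1 of Xu and Harish (2026). At $\sigma=0$ its loss-optimal total time diverges with $N$. For every $\sigma>0$ it is almost surely bounded.

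## 5 Discussion

Under Brownian rotation, the $1/N$ law holds for a different reason than on a smooth path. Exact fitting makes positive progress and is best on average. At budget $n$, however, the mean disadvantage of finite training is at most of order $1/n$ up to logarithms, while its fluctuations have order $n^{-1/2}$. Some finite budget therefore wins, though it may be very large.

The optimal budget of one transition can thus be a poor guide to that of another, and its empirical mean over many transitions diverges. Much of this variability costs little progress. By (9) below, when $\tau_\star>T$, capping the budget at $T$ loses only $O(T^{-1/2}\log T)$, outside an event of superpolynomially small probability.

We prove the exponent $3/16$ only for the rotation model, whose positive curvatures are all equal. Its value for general spectra remains open, as does the removal of the logarithmic factors. Theorem 3 is restricted to linear regression, whereas the paired guarantee of Xu and Harish also covers nonlinear models.

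## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- F. Aurzada and S. Dereich (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- J. E. Avron, M. Fraas, G. M. Graf and P. Grech (2012). Adiabatic theorems for generators of contracting evolutions. *Comm. Math. Phys.* 314.
- A. Dembo and S. Mukherjee (2015). No zero-crossings for random polynomials and the heat equation. *Ann. Probab.* 43.
- A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni (2002). Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* 15.
- Y. Demidovich and P. Richtárik (2026). Drift, computation, and prediction: toward an optimization foundation for continual learning. arXiv:2612.43520.
- W. FitzGerald, R. Tribe and O. Zaboronski (2022). Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.* 50. arXiv:2107.14504.
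- P. Ghosal and S. Mukherjee (2024). Universality of persistence of random polynomials. arXiv:2410.20714.
- J. Jacod (1997). On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités XXXI*.
- G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry and I. Evron (2026). Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.
- G. Karpel and D. Soudry (2026). Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804.
- G. S. Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.
- J. Komlós, P. Major and G. Tusnády (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.
- M. Poplavskyi and G. Schehr (2018). Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.* 121.
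- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.* 48.
- Z. Xu and K. Harish (2026). Optimal training-time scaling in gradual adaptation. arXiv:2608.04927.

## A Proofs and Technical Details

**Contribution and relation to existing mathematical tools.** The new steps are the reduction of the learning curve to a Gaussian power series, the control of small budgets in the lower bound, and the sign-change argument for general losses. The value of the Gaussian persistence exponent is not new. Besides standard stochastic calculus and concentration bounds, we use three published results.

- **Gap probability** (FitzGerald et al., 2022, Section 3.1). For independent standard normal $\gamma_l$, the series $\sum_{l\ge0}\gamma_lz^l$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $(c+o(1))\epsilon^{3/8}$ as $\epsilon\downarrow0$, for a constant $c>0$.
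- **Strong approximation** (Komlós et al., 1976). Let $\eta_k$ be i.i.d., with variance $\varsigma^2>0$ and a moment generating function that is finite near zero. They can be coupled with independent standard normal $g_k$ so that, for $x>0$,
$$\mathbb P\Bigl(\max_{k\le N}\Bigl|\sum_{j\le k}(\eta_j-\mathbb E\eta_j-\varsigma g_j)\Bigr|>C\log N+x\Bigr)\le Ce^{-cx}.$$
- **Gaussian inequalities.** Let $Z,Z'$ be independent centered Gaussian vectors, and let $\mathcal C,\mathcal C'$ be closed symmetric convex sets. Then $\mathbb P(Z\in\mathcal C\cap\mathcal C')\ge\mathbb P(Z\in\mathcal C)\mathbb P(Z\in\mathcal C')$ (Royen, 2014), and $\mathbb P(Z\in\mathcal C)\ge\mathbb P(Z+Z'\in\mathcal C)$ (Anderson, 1955).

The use of strong approximation for persistence follows Dembo et al. (2002). The change of measure in Lemma 2 is standard; see Aurzada and Dereich (2013). The last step of Lemma 6 is a version of the criterion of Jacod (1997). The final localization of optimizers follows Xu and Harish (2026).

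### A.1 A deterministic expansion in one plane

Fix angles $\theta_0=0,\theta_1,\dots,\theta_N$ with increments $\Delta\in\mathbb R^N$. Start from $\mathbf u(0)$ and put $\Lambda(\rho)=-\log\|v_N\|^2$. Define the linearized lag by
$$z_0=0,\qquad z_j=\rho z_{j-1}+\Delta_j,\qquad \zeta=\zeta(\rho)=\max_j|z_j|.$$
For $\rho<1$ we have $z_j=\sum_{l\ge1}(1-\rho)\rho^{l-1}(\theta_j-\theta_{(j-l)\vee0})$. Jensen's inequality therefore gives, for $0\le\alpha\le1$,
$$
|\theta_j-\theta_{j'}|\le\Gamma\,(|j-j'|/N)^\alpha\ \text{ for all }j\ne j'
\quad\Longrightarrow\quad \zeta\le\Gamma n^{-\alpha}. \tag{4}
$$

Let $\varphi_1,\dots,\varphi_N$ be the real orthonormal Fourier basis of $\mathbb R^N$, ordered so that $\varphi_k$ has frequency $\omega_k=2\pi\lfloor k/2\rfloor/N$. Define
$$
K_\rho(\omega)=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}=1+2\sum_{l\ge1}\rho^l\cos l\omega,
\qquad
\mathcal Q(\rho)=\sum_kK_\rho(\omega_k)\langle\Delta,\varphi_k\rangle^2,
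$$
and put $\mathcal E=\Lambda-\mathcal Q$.

**Lemma 1.** *There is $c_0>0$ such that the following hold whenever $\zeta=\zeta(\rho)\le c_0$.*

*(a) $\Lambda(\rho)\le Cn\zeta^2$.*

*(b) If $n\ge1$, then $|\mathcal E(\rho)|\le C(n\zeta^4+\zeta^2)$.*

*(c) If $n\ge1$ and $\rho\le\frac12$, then $|\mathcal E(\rho)-\mathcal E(0)|\le C\rho\,(n\zeta^4+\zeta^2)$.*

*Proof.* Let $\psi_j$ be the angle by which $v_{j-1}$ lags behind the zero-loss line of task $j$. Training multiplies the normal component by $\rho$. As long as the lags stay in $(-\pi/2,\pi/2)$,
$$
\psi_1=\Delta_1,\quad \psi_{j+1}=\arctan(\rho\tan\psi_j)+\Delta_{j+1},\quad
\Lambda=-\sum_j\log\bigl(1-(1-\rho^2)\sin^2\psi_j\bigr).
$$
The derivative of $\arctan(\rho\tan\psi)$ is $\rho/(1-(1-\rho^2)\sin^2\psi)$. For $|\psi|\le1$, it follows that
$$\arctan(\rho\tan\psi)=\rho\psi+O\bigl(\rho(1-\rho)|\psi|^3\bigr).$$
If $|\psi_j|\le2\zeta$, then $|\psi_{j+1}-z_{j+1}|\le\rho|\psi_j-z_j|+C\rho(1-\rho)\zeta^3$. For small $c_0$, induction gives $|\psi_j-z_j|\le C\rho\zeta^3$ and $|\psi_j|\le2\zeta$ for all $j$.

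Write $-\log(1-x\sin^2\psi)=x\psi^2+x\psi^4G(x,\psi)$, where $G$ is smooth on $[0,1]\times[-1,1]$. Then
$$
\Lambda-(1-\rho^2)\sum_jz_j^2=\sum_j(1-\rho^2)\bigl[\psi_j^2-z_j^2+\psi_j^4G(1-\rho^2,\psi_j)\bigr]=O(n\zeta^4). \tag{5}
$$
This proves (a).

At $\rho=0$, the $j$th summand in (5) is $\Delta_j^4G(1,\Delta_j)$. We have $|\Delta_j|\le2\zeta$ and $|\psi_j-\Delta_j|\le C\rho\zeta$, so each summand differs from its value at zero by $O(\rho\zeta^4)$. For $\rho\le\frac12$ we have $N\le2n$, and the total difference is $O(\rho n\zeta^4)$.

Finally, put $\tilde z_j=z_j+\rho^jz_N/(1-\rho^N)$. This sequence satisfies the same recursion as $z$, and $\tilde z_0=\tilde z_N$. Parseval's identity gives $(1-\rho^2)\sum_{j=1}^N\tilde z_j^2=\mathcal Q(\rho)$. For $n\ge1$ we have $\rho^N\le e^{-1}$, so
$$(1-\rho^2)\sum_{j=1}^N|\tilde z_j^2-z_j^2|\le C(1-\rho)\zeta^2\sum_{j\ge1}\rho^j=C\rho\zeta^2 .$$
Together with the two estimates for (5), this proves (b) and (c). ∎

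### A.2 Proof of Theorem 1

Superscripts $i$ refer to planes. Put $n_0=\ell^{12}$, $b_i=\beta_ie^{-\sigma_i^2}$, and
$$
W(\rho)=\mathcal P_{N,s}-\mathcal P_{N,\infty},\qquad
D^i(\rho)=\mathcal Q^i(\rho)-\mathcal Q^i(0),\qquad D=\sum_ib_iD^i .
$$
All estimates below hold w.o.p., uniformly over $n\ge n_0$.

**The quadratic term.** We have
$$
D(\rho)=\frac1N\sum_k\bigl(K_\rho(\omega_k)-1\bigr)\eta_k,\qquad \eta_k=N\sum_ib_i\langle\Delta^i,\varphi_k\rangle^2 . \tag{6}
$$
By orthogonal invariance, the $\eta_k$ are i.i.d. copies of $\sum_ib_i\langle S_i,B_1\rangle^2$. Let $\varsigma^2>0$ be their variance.

Since $N^{-1}\sum_kK_\rho(\omega_k)=(1+\rho^N)/(1-\rho^N)$, the mean of $D$ is $O(\rho/n)$. The weights $K_\rho(\omega_k)-1$ are monotone in $k$ and at most $2\rho/(1-\rho)$ in absolute value. Strong approximation with $x=\ell^2$ and summation by parts give
$$
D(\rho)=\frac{\varsigma}{N}\sum_k\bigl(K_\rho(\omega_k)-1\bigr)g_k+O\!\left(\frac{\rho\ell^2}{n}\right)
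=\varsigma\sqrt{\frac2N}\sum_{l\ge1}\gamma_l\rho^l+O\!\left(\frac{\rho\ell^2}{n}\right),
$$
where $\gamma_l=\sqrt{2/N}\sum_kg_k\cos l\omega_k$.

By orthogonality, the $\gamma_l$ with $1\le l<N/2$ are independent standard normal variables. Replace those with $l\ge N/2$ by fresh independent ones. Both the old and the new coefficients satisfy $|\gamma_l|\le l$ for all $l\ge N/2$, w.o.p. The series therefore changes by at most $C\rho N^2e^{-n/3}$, which is absorbed in the error term.

Define
$$Y(u)=\sqrt{1-\rho^2}\,\sum_{l\ge1}\gamma_l\rho^{l-1},\qquad\rho=\tanh u .$$
Its covariance is $\sqrt{(1-\rho^2)(1-\rho'^2)}/(1-\rho\rho')=\operatorname{sech}(u-u')$. We obtain
$$
D(\rho)=\varsigma\rho\sqrt{\frac2{n(1+\rho)}}\,Y(\operatorname{artanh}\rho)+O(\rho\ell^2/n). \tag{7}
$$
The relevant values of $u$ lie in $[0,\ell]$, where $|Y|\le\ell$ w.o.p. by Gaussian concentration. Hence $|D|\le C\rho\ell/\sqrt n$. Applying the argument to a single plane gives the same bound for each $D^i$.

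**The nonlinear terms.** Gaussian tail bounds give the hypothesis of (4) in every plane, with $\Gamma=\ell$ and $\alpha=\frac12$. Thus $\zeta^i\le\ell/\sqrt n$. We apply Lemma 1(c) when $\rho\le\frac12$, and Lemma 1(b) at both $\rho$ and $0$ otherwise. This gives
$$\Lambda^i(\rho)-\Lambda^i(0)=D^i(\rho)+O(\rho\ell^4/n).$$
Lemma 1(b) and Bernstein's inequality also give $\Lambda^i(0)=\sigma_i^2+O(\ell/\sqrt N)$. Consequently,
$$
W=\sum_i\beta_ie^{-\Lambda^i(0)}\bigl(1-e^{-(\Lambda^i(\rho)-\Lambda^i(0))}\bigr)=D+O(\rho\ell^4/n). \tag{8}
$$
Equations (7) and (8) prove (2). They also give $|W|\le C\ell/\sqrt n$. Since $\mathcal P_{N,\infty}=\mathcal P_\infty+O(\ell/\sqrt N)$, estimate (3) follows. ∎

### A.3 Persistence near level zero

**Lemma 2.** *Fix $\lambda>0$. Uniformly for $U\ge2$ and $|a|\le\lambda/U$,*
$$p(a):=\mathbb P\Bigl(\sup_{[0,U]}Y<a\Bigr)\asymp_\lambda e^{-3U/8}.$$

*Proof.* The map $\operatorname{artanh}$ sends $[-1+2\epsilon,1-2\epsilon]$ to an interval of length $\log((1-\epsilon)/\epsilon)$. The cited gap probability, stationarity and sign symmetry give $p(0)\asymp e^{-3U/8}$.

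Put $Z=-(2\lambda/U)\int_0^UY(u)\,du$. Then $\operatorname{Var}Z\le4\pi\lambda^2/U$, and $\mathbb E[ZY(u)]\le-\lambda/U$ on $[0,U]$. Weighting the measure by $e^{Z-\operatorname{Var}Z/2}$ shifts $Y(u)$ by $\mathbb E[ZY(u)]$. Hölder's inequality with exponent $U$ gives, for every real $a$,
$$p(a+\lambda/U)\le e^{2\pi\lambda^2}p(a)^{1-1/U}.$$
Take $a=0$ for the upper bound and $a=-\lambda/U$ for the lower bound, and use the monotonicity of $p$. ∎

### A.4 Excluding small budgets

**Lemma 3.** *For large $N$, there is a closed symmetric convex set $\mathcal C\subset\mathbb R^{mN}$ with $\mathbb P(\Delta\in\mathcal C)\ge\ell^{-C}$ such that every increment array in $\mathcal C$ satisfies*
$$\mathcal P_{N,s}\le\mathcal P_\infty-c\ell^{-6}\qquad\text{whenever }n\le n_0 .$$

*Proof.* Work first in one plane, with variance parameter $\sigma^2$. The variables $\xi_k=\sqrt N\langle\Delta,\varphi_k\rangle/\sigma$ are independent standard normal. For $1\le n\le N/2$,
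$$
\kappa_k(n):=\frac{K_\rho(\omega_k)}N=\frac{n(1+\rho)}{n^2+4\rho N^2\sin^2(\omega_k/2)}\asymp\frac n{n^2+k^2},
\qquad |\kappa_k'(n)|\le\frac{C\kappa_k(n)}n .
$$
Put $Z(n)=\sum_k\kappa_k(n)(\xi_k^2-1)$, so that $\mathcal Q=\sigma^2(1+Z(n)+O(e^{-n}))$.

**One scale.** We have $\sum_k\kappa_k(\nu)^2\asymp1/\nu$ and $\max_k\kappa_k(\nu)\le C/\nu$. By the Berry–Esseen theorem, there are constants $c_1,\nu_0>0$ such that
$$\mathbb P\bigl(Z(\nu)\le-3\nu^{-1/2}\bigr)\ge3c_1\qquad\text{for }\nu_0\le\nu\le n_0 .$$
Also, $\mathbb E|Z'(n)|\le Cn^{-3/2}$. For a small fixed $\epsilon>0$, Markov's inequality shows that $Z$ varies by more than $\nu^{-1/2}$ on $[\nu,(1+\epsilon)\nu]$ with probability at most $c_1$.

Next apply (4) with $\alpha=9/20$, taking $\Gamma$ to be the Hölder constant of the Brownian angle. After increasing $\nu_0$, the probability that $\zeta>\nu^{-2/5}$ somewhere on this interval is at most $c_1$. Therefore
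$$
\mathcal C_\nu=\bigl\{Z(n)\le-2\nu^{-1/2}\text{ and }\zeta\le\nu^{-2/5}\text{ for all }n\in[\nu,(1+\epsilon)\nu]\bigr\}
$$
has probability at least $c_1$. It is closed, symmetric and convex in $\Delta$, because $\kappa_k\ge0$ and $\zeta$ is a norm of $\Delta$. On this set, for large $\nu_0$, Lemma 1(b) gives
$$\Lambda\le\sigma^2(1-2\nu^{-1/2})+C\nu^{-3/5}\le\sigma^2(1-\nu^{-1/2}).$$

**Bounded budgets.** Let $\mathcal C_0=\{\max_j|\theta_j|\le\epsilon'\}$. For a small fixed $\epsilon'>0$, Lemma 1(a) and (4) with $\alpha=0$ give $\Lambda\le\sigma^2/2$ on this set for all $n\le\nu_0$. Its probability is at least $\mathbb P(\sup_t|\theta_t|\le\epsilon')>0$.

**All scales.** Let $\mathcal C$ be the intersection, over all planes, of $\mathcal C_0$ and the sets $\mathcal C_\nu$ with $\nu=\nu_0(1+\epsilon)^j\le n_0$, $j\ge0$. There are $O(\log\ell)$ sets, so the Gaussian correlation inequality gives $\mathbb P(\Delta\in\mathcal C)\ge\ell^{-C}$. On $\mathcal C$ we have $\Lambda^i\le\sigma_i^2(1-\ell^{-6})$ for every $i$ and every $n\le n_0$. The claim follows from $\mathcal P_{N,s}=1-\sum_i\beta_ie^{-\Lambda^i}$. ∎

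### A.5 Proof of the tail law

**Lemma 4.** *For large $N$ and $2\le T\le N$,*

*(a) $\mathbb P\bigl(W(\rho)\le\ell^2T^{-1/2}\text{ whenever }n\le T/2\bigr)\le\ell^CT^{-3/16}$;*

*(b) $\mathbb P\bigl(W(\rho)\le-\rho\,\ell^{-7}T^{-1/2}\text{ whenever }n\le T\bigr)\ge\ell^{-C}T^{-3/16}$.*

*Proof.* Because $T\le N$, failures of w.o.p. estimates are negligible in both parts.

(a) We may assume $T>\ell^{20}$. On the event in question, (2) gives $Y(\operatorname{artanh}\rho)<C/\ell$ for all $n_0\le n\le T\ell^{-6}$. Since $\operatorname{artanh}\rho=\frac12\log((1+\rho)N/n)$, this range corresponds to an interval of length
$$U=\tfrac12\log(T\ell^{-18})+O(1)\in[2,\ell].$$
Lemma 2 and stationarity finish the proof.

(b) Define
$$\mathcal A=\bigl\{D(\rho)\le-\rho/(\ell\sqrt n)\text{ whenever }n_0\le n\le T\bigr\}.$$
The corresponding values of $\operatorname{artanh}\rho$ lie in an interval of length $U=2+\frac12\log T\le\ell$. By (7), the event that $Y<-\lambda/U$ on this interval implies $\mathcal A$ for a large fixed $\lambda$, apart from a negligible set. Lemma 2 gives $\mathbb P(\mathcal A)\ge cT^{-3/16}$.

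In each plane, split $\Delta=\Delta'+\Delta''$ into its Fourier modes with $k\le\sqrt N$ and $k>\sqrt N$. The two parts are independent centered Gaussian arrays. For $k\le\sqrt N$ and $n\ge n_0$,
$$\cos\omega_k\ge1-\frac{\pi^2}{2N}\ge\rho,\qquad\text{and hence}\qquad K_\rho(\omega_k)\ge1 .$$
By (6), once $\Delta''$ is fixed, $\mathcal A$ is a closed symmetric convex condition on $\Delta'$. Apply the correlation inequality conditionally on $\Delta''$, followed by Anderson's inequality and Lemma 3:
$$
\mathbb P(\mathcal A,\ \Delta'\in\mathcal C)\ge\mathbb P(\mathcal A)\,\mathbb P(\Delta'\in\mathcal C)
\ge\mathbb P(\mathcal A)\,\mathbb P(\Delta\in\mathcal C)\ge\ell^{-C}T^{-3/16}.
$$

It remains to bound $W$ on this event. For $n_0\le n\le T$, equation (8) gives $W\le-\rho/(2\ell\sqrt n)$, which suffices.

For $n\le n_0$, we compare the runs driven by $\Delta$ and $\Delta'$. For $k\ge2$, the partial sums of $\varphi_k$ are $O(\sqrt N/k)$. The partial sums of $\Delta''$ therefore have variance $O(N^{-1/2})$, and w.o.p. they are all at most $\ell N^{-1/4}$ in absolute value. Each update equals $I-(1-\rho)H(t_j)$ and is a contraction. By telescoping, the two final errors differ by at most $n\ell N^{-1/4}$. Lemma 3 and (3) at $s=\infty$ now give
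$$W\le-c\ell^{-6}+2n_0\ell N^{-1/4}+C\ell/\sqrt N\le-\ell^{-7}. \qquad∎$$

**Proof of Theorem 2(i) and (ii).** Suppose $Ns_N^\star>T$. Then the optimizer has $n\ge T/2$. If $T\ge2n_0$, estimate (3) gives $\max_\rho W\le C\ell/\sqrt T$, apart from a negligible set. Lemma 4(a) then gives the upper bound in (i). For $T<2n_0$ that bound is trivial. Taking $T=N$ gives the upper bound in (ii).

On the event in Lemma 4(b), every $s$ with $Ns\le T$ is strictly worse than exact fitting. This proves the lower bound in (i). When $T=N$, the event covers all $\rho>0$, so exact fitting is the unique optimizer. This proves the lower bound in (ii).

**Proof of Theorem 2(iii).** Take $N=\lceil T^4\rceil$. W.o.p., the angles oscillate by at most $\ell/\sqrt N$ over intervals of length $1/N$. By (1) and (3),
$$
\sup_{\tau\le2T}\bigl|\mathcal P_\tau-\mathcal P_\infty-W(e^{-\tau/N})\bigr|\le C\ell/T .
$$
In particular, $|\mathcal P_\tau-\mathcal P_\infty|\le C\ell/\sqrt T$ on $[T,2T]$. Apply this at $T,2T,4T,\dots$ and take a union bound. For every $A$, with probability $1-O(T^{-A})$,
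$$
\sup_{\tau\ge T}|\mathcal P_\tau-\mathcal P_\infty|\le CT^{-1/2}\log T. \tag{9}
$$
Thus the curve extends continuously to $[0,\infty]$ almost surely.

Suppose some maximizer lies in $(T,\infty]$. The last two displays give $W(e^{-\tau/N})\le\ell^2T^{-1/2}$ for all $\tau\le2T$. This range includes all $n\le T/2$, so Lemma 4(a) gives the upper bound. Letting $T\to\infty$ shows that $\infty$ is almost surely not a maximizer. Neither is $0$, because $\mathcal P_0=0<\mathcal P_\infty$.

On the event in Lemma 4(b), apart from a negligible set, every $\tau\le T$ satisfies
$$\mathcal P_\tau-\mathcal P_\infty\le-\tfrac12\ell^{-7}T^{-1/2}+C\ell/T<0 .$$
This gives the lower bound. The moment statement follows by integrating the tail.

**Proof of Theorem 2(iv).** By the Cameron–Martin theorem, the laws of $B$ and $B+f$ have densities with respect to each other, and these densities have all moments. By Hölder's inequality, for every $\epsilon\in(0,1)$, an event of probability $p$ under either law has probability at most $C_\epsilon p^{1-\epsilon}$ under the other. Apply (ii) and (iii), and let $\epsilon\downarrow0$. ∎

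### A.6 Tracking and fluctuations in the general model

**Lemma 5 (Tracking).** *For $0<\alpha<\frac12$ and $2\le p<\infty$, the $L^p$ norm of $\sup_t\|x_\tau(t)-X_t\|$ is $O(\tau^{-\alpha})$. Moreover, $PX=X$, and almost surely $\Phi_{N,s}v_0\to X_1$ as $\min(N,Ns)\to\infty$.*

*Proof.* Let $\Gamma$ be the $\alpha$-Hölder constant of $H$ in Frobenius norm. It has all moments. For $s>0$, put $\delta=1-e^{-\mu s}$ and $v(t)=v_{\lfloor Nt\rfloor}$.

The function $\lambda\mapsto e^{-s\lambda}$ is $(\delta/\mu)$-Lipschitz on $\{0\}\cup[\mu,L]$. Expanding in the two eigenbases gives
$$\|e^{-sH(t)}-e^{-sH(t')}\|_F\le(\delta/\mu)\,\Gamma|t-t'|^\alpha .$$
Fix $t$ and compare each update with $e^{-sH(t)}$. This yields
$$
\|Q(t)v_j\|\le(1-\delta)\|Q(t)v_{j-1}\|+(\delta/\mu)\Gamma|t-t_j|^\alpha,\qquad \|Q(t)v_0\|\le\Gamma t^\alpha/\mu .
$$
Iterating and applying Jensen's inequality, we obtain
$$
\|Q(t)v(t)\|\le\frac\Gamma\mu\sum_{l\ge1}\delta(1-\delta)^{l-1}(l/N)^\alpha\le\frac\Gamma\mu(N\delta)^{-\alpha}. \tag{10}
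$$

Since $P(t_j)v_j=P(t_j)v_{j-1}$, we have $P(t)v(t)=v_0+\int_0^tdP\,v$. Hence
$$v(t)-X_t=Q(t)v(t)+\int_0^tdP\,(v-X).$$
By (10) and the Burkholder–Davis–Gundy and Gronwall inequalities, $\sup_t\|v(t)-X_t\|$ has $L^p$ norm $O((N\delta)^{-\alpha})$. Take $s=\tau/N$ and let $N\to\infty$. Fatou's lemma gives the first claim. Letting $N\delta\to\infty$ in (10) gives $QX=0$.

For almost-sure convergence, take $\alpha=2/5$ and let $J$ run through the powers of two. Consider the pairs $(N,s)$ with $J\le\min(N,Ns)\le2J$. They satisfy $N\delta\ge cJ$.

Suppose first that $N\le J^5$. The matrix $\Phi_{N,s}$ is $(NL/\mu)$-Lipschitz in $\delta$. A grid of mesh $J^{-6}$ therefore reduces the problem to $O(J^{11})$ pairs, with error $O(1/J)$. By the moment bound with $p=60$, all these pairs satisfy $\|\Phi_{N,s}v_0-X_1\|\le J^{-1/5}$, except with probability $O(1/J)$.

If $N>J^5$, estimate (1) puts the endpoint within $4\Gamma/J$ of the run with $J^5$ tasks and the same total budget. The Borel–Cantelli lemma finishes the proof. ∎

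Let $\Psi$ be the invertible solution of $d\Psi=dP\,\Psi$ with $\Psi_0=I$, so that $X=\Psi v_0$. Sums over $a$ run from $1$ to $r$. Differentiating $P^2=P$ gives $PA_aP=0$, so $A_aX$ lies in the range of $H$. We can therefore define
$$
\Sigma_t=\sum_a\int_0^\infty e^{-uH(t)}A_a(t)X_tX_t^\top A_a(t)e^{-uH(t)}\,du,
$$
$$
\Xi=\Sigma_1+\sum_a\int_0^1\Psi_1\Psi_t^{-1}A_a(t)\Sigma_tA_a(t)(\Psi_1\Psi_t^{-1})^\top dt .
$$

**Lemma 6 (Fluctuations).** *As $\tau\to\infty$, the vector $\sqrt\tau\,(x_\tau(1)-X_1)$ converges in law to $\Xi^{1/2}\xi$, where $\xi$ is standard normal and independent of $B$. The convergence is stable: it holds jointly with any random variable determined by $B$.*

*Proof.* Write $x=x_\tau$ and $q=Qx$. Since $PH=0$ and $x$ is differentiable,
$$d(Px)=dP\,x,\qquad dq=-\tau Hq\,dt-dP\,x .$$
By Lemma 5, $\sup_t\|q_t\|=O(\tau^{-2/5})$ in every $L^p$.

**Step 1. Averages of the lag.** Let $G$ be a continuous matrix semimartingale that does not depend on $\tau$. We have $\tau Gq\,dt=-GH^\dagger dx$ and $\|x\|\le1$. Integration by parts gives
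$$
\sup_t\Bigl\|\int_0^tGq\Bigr\|=O_{\mathbb P}(\tau^{-1}). \tag{11}
$$
Next, Itô's formula for $qq^\top$ gives, uniformly in $t$ in probability,
$$\tau\int_0^t(Hqq^\top+qq^\top H)\longrightarrow\sum_a\int_0^tA_aXX^\top A_a .$$
Taking traces shows that $\tau\int_0^1\|q\|^2$ is bounded in probability. By approximation with step functions, the convergence persists when a fixed, continuously time-dependent random linear map is applied to both integrands. The map $Z\mapsto\int_0^\infty e^{-uH}QZQe^{-uH}du$ sends $Hqq^\top+qq^\top H$ to $qq^\top$. Therefore, in the same sense,
$$
\tau\int_0^tGqq^\top G^\top\longrightarrow\int_0^tG\Sigma G^\top. \tag{12}
$$

**Step 2. The tangential error.** Put $y=Px-X$, so that $dy=dP\,(y+q)$. Itô's formula gives
$$d(\Psi^{-1}y)=\Psi^{-1}\Bigl(dP-\sum_aA_a^2\,dt\Bigr)q .$$
The drift is negligible by (11). Hence $\sqrt\tau\,y_1=\Psi_1M_1+o_{\mathbb P}(1)$, where
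$$M_t=\sqrt\tau\sum_a\int_0^t\Psi^{-1}A_aq\,dB^a .$$
By (12) and (11), uniformly in $t$ in probability,
$$\langle M\rangle_t\to\sum_a\int_0^t\Psi^{-1}A_a\Sigma A_a\Psi^{-\top},\qquad\langle M,B\rangle_t\to0 .$$

**Step 3. The final lag.** Put $t'=1-\tau^{-1/2}$ and $\hat H=H+P$. This matrix is uniformly positive definite, and $\hat Hq=Hq$. Variation of constants gives
$$
q_1=e^{-\sqrt\tau\hat H(t')}q_{t'}-\int_{t'}^1e^{-\tau(1-t)\hat H(t')}\bigl[\tau(\hat H(t)-\hat H(t'))q\,dt+dP\,x\bigr].
$$
The first term is exponentially small in $\sqrt\tau$. The term containing $\hat H(t)-\hat H(t')$ is $O(\tau^{-1/4-2/5})$ in $L^1$. The drift of $dP$ contributes $O(\tau^{-1})$. By the Itô isometry and Lemma 5, replacing $A_a(t)x(t)$ by $A_a(t')X_{t'}$ costs $o(\tau^{-1/2})$ in $L^2$. Thus $\sqrt\tau\,q_1=\tilde M_1+o_{\mathbb P}(1)$, where
$$\tilde M_t=-\sqrt\tau\sum_a\int_{t'}^{t\vee t'}e^{-\tau(1-u)H(t')}A_a(t')X_{t'}\,dB^a_u .$$
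Direct integration gives $\langle\tilde M\rangle_1\to\Sigma_1$. The brackets of $M$ and $B$ over $[t',1]$ tend to zero. By the Kunita–Watanabe inequality, their cross brackets with $\tilde M$ tend to zero uniformly.

**Step 4. Stable convergence.** Let $\mathcal M$ be a fixed linear combination of the coordinates of $(M,\tilde M)$, and let $V$ be the limit of $\langle\mathcal M\rangle_1$. Stop $\mathcal M$ when its bracket reaches a constant $J$.

For a deterministic step function $f$, put $\chi_f=\exp(i\int f\cdot dB+\frac12\int\|f\|^2)$. The stochastic exponential of $i(\mathcal M+\int f\cdot dB)$ is bounded and has mean one. Since the cross brackets vanish,
$$\mathbb E\bigl[\chi_f\,e^{i\mathcal M_1+(V\wedge J)/2}\bigr]\longrightarrow1=\mathbb E\chi_f .$$
The variables $\chi_f$ span a dense subspace of $L^2$ of the Brownian path. Hence $e^{i\mathcal M_1+(V\wedge J)/2}\to1$ weakly in that space. Test against $Ze^{-(V\wedge J)/2}$, with $Z$ bounded and determined by $B$, and let $J\to\infty$. For the unstopped martingale this gives
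$$\mathbb E[Ze^{i\mathcal M_1}]\longrightarrow\mathbb E[Ze^{-V/2}].$$
Thus $(M_1,\tilde M_1)$ converges stably to a pair of conditionally independent centered Gaussian vectors, with the covariances found above. The lemma follows from $x_\tau(1)-X_1=y_1+q_1$. ∎

### A.7 Proofs of Theorem 3 and Corollary 1

**Positive variance.** With all coefficients evaluated at time $1$,
$$
g^\top\Sigma_1g=\sum_a\int_0^\infty(g^\top e^{-uH}A_aX_1)^2du,\qquad
g^\top A_a\Sigma_1A_ag=\sum_{a'}\int_0^\infty(g^\top A_ae^{-uH}A_{a'}X_1)^2du .
$$
Under excitation, one of these integrands is positive at $u=0$. Continuity in $u$, and continuity in $t$ of the integrand defining $\Xi$, give $g^\top\Xi g>0$.

**A finite budget beats exact fitting.** By Lemma 6 and differentiability of $R$, the variable $\sqrt\tau\,(F(\tau)-R(X_1))$ converges stably to $g^\top\Xi^{1/2}\xi$. Let $E$ be the event that excitation holds and $F(\tau)\ge R(X_1)$ for all $\tau$. The portmanteau theorem gives
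$$0=\liminf_{\tau\to\infty}\mathbb P\bigl(E,\ F(\tau)<R(X_1)\bigr)\ge\tfrac12\mathbb P(E).$$
So, almost surely under the two conditions, some finite $\tau_0$ satisfies $F(\tau_0)<\min\{F(0),R(X_1)\}$.

**Localization.** By (1), $R(\Phi_{N,\tau/N}v_0)\to F(\tau)$ uniformly on bounded intervals. The optimal discrete loss therefore has limit superior at most $F(\tau_0)$. Along any subsequence with $Ns_N\to0$, the loss tends to $F(0)$. Along any subsequence with $Ns_N\to\infty$, it tends to $R(X_1)$ by Lemma 5. Neither can be a subsequence of optimizers, which proves (i).

By uniform convergence, every accumulation point $\tau_R$ of the optimal total budgets minimizes $F$, and the optimal values converge to $F(\tau_R)$. This proves (ii). ∎

**Proof of Corollary 1.** In both cases $X_1=\Psi_1v_0\ne0$.

In case (a), $g=2X_1$ and $\sum_ag^\top A_a^2X_1=2\sum_i\sigma_i^2\|X_1^i\|^2>0$, so excitation holds. Strict improvement follows from $\mathcal P_\infty>0$.

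In case (b), $X_1$ lies on the final zero-loss line. The vector $A_1X_1$ is a nonzero normal to that line, and $A_1^2X_1=\sigma^2X_1$. These two vectors span the plane, so excitation is equivalent to $g\ne0$. The angle is almost surely nonconstant, which makes $\bar H$ positive definite. Hence $g=\bar HX_1\ne0$ and $F'(0)=-\|\bar Hv_0\|^2<0$. ∎

## B Related Work

The closest work is Xu and Harish (2026), from which we take the training protocol, the progress measure, the rotating example and the strict-improvement condition. Their large-budget analysis builds on adiabatic theory for contracting evolutions (Avron et al., 2012) and requires a smooth path. The Itô equation for $X$ replaces their norm-preserving transport. It is related in spirit to the limits of Katzenberger (1991) for diffusions forced onto a manifold.

Recent theory also tunes the amount of optimization on random or drifting task sequences. Karpel et al. (2026) and Karpel and Soudry (2026) find optimal regularization strengths and step sizes for tasks with independent designs, in a high-dimensional limit where the objective is deterministic. Demidovich and Richtárik (2026) study expected prediction error under a drifting coefficient and full-rank covariances. These works do not address the distribution of the optimizer across realized transitions. Proposition 1 and Corollary 1 show that the optimizers of expected and realized progress can have different orders.

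Dembo et al. (2002) related the probability that a random polynomial has no real zero to persistence of the sech-correlated Gaussian process. Poplavskyi and Schehr (2018) and FitzGerald et al. (2022) computed the exponent. Dembo and Mukherjee (2015) and Ghosal and Mukherjee (2024) extended the theory to regularly varying variances and to coefficients with only two moments. These universality results assume independent coefficients. The learning curve is a nonlinear function of the task increments, and even its quadratic part has dependent coefficients. Theorem 1 and Lemma 3 provide the additional steps that carry the exponent over to the optimal training budget.
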